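# Node Regression in Latent Position Models with $q$-wise Independent Edges

Claude

*Autonomous unpublished manuscript*

**Résumé** – On cherche à prédire l'étiquette d'un nœud d'un graphe à positions latentes dont les arêtes sont seulement indépendantes $q$ à $q$, conditionnellement aux positions. Pour $q$ fixé, des nœuds échangeables, un bruit gaussien et un signal de régularité $1\le r\le 2$, nous déterminons à constante près le risque minimax, ainsi que la meilleure vitesse dans le pire cas de l'estimateur GKRR (paramètre déterministe, perte tronquée). La vitesse $n^{-r/(r+4)}$ est exacte pour GKRR lorsque $q=4$, et $n^{-r/(r+2)}$ est la vitesse minimax lorsque $q=2$.

**Abstract** – For signals of regularity $1\le r\le2$ on a latent position graph, Gjorgjevski, Keriven, Barthelmé and De Castro obtained the rate $n^{-r/(r+4)}$ for Graphical Kernel Ridge Regression (GKRR) and $n^{-r/(r+2)}$ for an oracle version of it. We determine how far these rates can be improved when the edges are only $q$-wise independent given the positions. Here $q\ge2$ is fixed, nodes are exchangeable and label noise is Gaussian. With a deterministic ridge parameter and truncated squared loss, the best worst-case rate of GKRR is $n^{-r/(r+4)}$ for $q=4,5$, $n^{-2r/(r+6)}$ for $q=6,7$, and $n^{-r/(r+2)}$ for $q\ge8$. For $q\le3$ this worst-case risk does not vanish. If the $j$-th kernel eigenvalue is at most $j^{-b}$ for $j\le n+1$, with $b\geq1$, the minimax risk over all estimators is of order $n^{-br/(br+1)}+n^{-mr/(r+2m)}$, where $m=\lfloor q/2\rfloor$. The oracle rate is therefore the minimax rate for pairwise independent edges. These rates hold without logarithmic factors.

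## 1 Introduction

In *node regression*, a graph has $N=n+1$ nodes, the first $n$ carry noisy labels $\boldsymbol y$, and the signal at the last node must be predicted. In a Latent Position Model (LPM), node $i$ has a hidden position $\boldsymbol x_i$. The adjacency matrix, with ones on its diagonal, is
$$\mathbf A=\mathbf K+\mathbf E,\qquad \mathbf K_{ij}=k(\boldsymbol x_i,\boldsymbol x_j),\tag{1}$$
where $k$ is a Positive Semi Definite (PSD) kernel and $\mathbf E$ is centered given the positions. Let $\mathbf A_n$ be the block of labeled nodes and $\boldsymbol a\in\{0,1\}^n$ the edges of node $N$. The **Graphical Kernel Ridge Regression (GKRR)** estimator of [15] is
$$\hat g_\lambda=\boldsymbol a^t(\mathbf A_n+n\lambda\mathbf I)^{-1}\boldsymbol y.\tag{2}$$

For jointly independent edges and $\lambda\gtrsim n^{-1/2}$, Theorem 4.1 of [15] bounds its risk, with high probability and up to logarithms, by
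$$\lambda^r+\frac1{n\lambda^4}.\tag{3}$$
This gives the rate $n^{-r/(r+4)}$. An oracle that knows the kernel matrix of the labeled nodes has the rate $n^{-r/(r+2)}$. The authors leave open whether (3) can be tightened, suspect that other spectral methods share the oracle's limitation, and ask for minimax rates.

We study these questions as a function of the amount of independence in $\mathbf E$. Assume only that any $q$ edges are independent given the positions, and that nodes are exchangeable. Our contributions are the following.

1. We find the best worst-case rate of GKRR for every fixed $q\ge2$, with deterministic $\lambda$ and truncated loss. For $q=4,5$, the risk is of order exactly (3), capped at one, for every $\lambda\le1$. Improving (3) in this sense requires six-wise independence.
2. For $q=2$, we give a model in which no value of $\lambda$, even one chosen after seeing the graph, has leave-one-out risk of smaller order than $n^{-r/(r+4)}$.
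3. We find the minimax rate for every fixed $q\ge2$. No estimator beats $n^{-r/(r+2)}$ when $q\le3$, and a spectral cut-off beats it when $q\ge4$.

## 2 Background on LPMs

LPMs go back to [17]. Supervised learning on them has been studied through spectral embeddings [19], local averaging [16] and ridge regression [15]. These works take the edges to be jointly independent given the positions.

That assumption can fail when nodes have attributes unrelated to their positions. Give the nodes i.i.d. traits $z_i$, and join $i$ and $j$ with probability
$$\mathbf K_{ij}+\mathbf K_{ij}(1-\mathbf K_{ij})\,w(z_i,z_j),$$
where $w$ is symmetric, bounded by one and centered in each variable. Given the positions, (1) still holds and the edges are pairwise independent. They are generally not four-wise independent: the mean product of the entries of $\mathbf E$ around a 4-cycle is proportional to the sum of the fourth powers of the eigenvalues of $w$.

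Alon and Nussboim [3] studied $q$-wise independent graphs systematically. They used the trace method under limited independence, and obtained pairwise independent graphs from random bipartitions. We use both ideas. Spectral sparsification with bounded independence is treated in [12]. Rotation-invariant ensembles with nearly equal low moments but different extreme eigenvalues appear in [7]. In the opposite direction, [10] shows that $C\log n$-wise independent Gaussian entries, after adding noise, give a spectrum indistinguishable from the independent case. To our knowledge, rates for node regression under limited independence have not been determined before.

## 3 Nonparametric regression

The positions are i.i.d. with law $\rho$ on a compact set $\mathcal Q\subset\mathbb R^d$; our examples use $d\le2$. The labels are $y_i=f(\boldsymbol x_i)+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of everything else.

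The kernel $k:\mathcal Q^2\to[0,1]$ is continuous and PSD, with $k(\boldsymbol x,\boldsymbol x)=1$. Its integral operator $T$ on $L^2(\rho)$ has eigenvalues $t_1\ge t_2\ge\dots\ge0$, which sum to one, and orthonormal eigenfunctions $\phi_j$. Finite rank is allowed. For $1\le r\le2$, the **source condition** is
$$f=\sum_{t_j>0}\theta_j\phi_j,\qquad \sum_{t_j>0}\theta_j^2/t_j^r\le R^2.\tag{4}$$
It implies $|f|\le R$. For $b\ge1$, the **capacity condition** is
$$t_j\le j^{-b}\quad\text{for }j\le N.\tag{5}$$
For $b=1$ it holds automatically, which is the setting of (3). The classical **fast rate** for eigenvalues of order $j^{-b}$ and observed positions is $n^{-br/(br+1)}$ [8].

## 4 Node Regression

A *model* consists of $(\mathcal Q,\rho,k,f)$ and a conditional law of $\mathbf A$ given the positions. Let $\mathcal M_{q,b}$ be the class of models satisfying (4) and (5) in which:

- given the positions, any $q$ of the edges $a_{ij}$, $i<j$, are independent Bernoulli variables with means $k(\boldsymbol x_i,\boldsymbol x_j)$;
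- the joint law of the positions and $\mathbf A$ is invariant under relabeling of the $N$ nodes.

The second condition amounts to choosing the unlabeled node uniformly at random. An estimator $\hat g$ is a function of $(\mathbf A,\boldsymbol y)$. Its risk and truncated risk are
$$\mathcal R(\hat g)=\mathbb E\,(\hat g-f(\boldsymbol x_N))^2,\qquad \bar{\mathcal R}(\hat g)=\mathbb E\min\{1,(\hat g-f(\boldsymbol x_N))^2\}.$$
We use truncation for GKRR because (2) may be unstable or undefined. The truncated loss is one when it is undefined.

Throughout, $q\ge2$, $m=\lfloor q/2\rfloor$ and $n$ is large. The symbols $\lesssim$ and $\asymp$ hide only constants depending on $(q,b,r,R,\sigma)$. Proofs are in the appendices.

### 4.1 Graphical Kernel Ridge (GKRR)

**Theorem 4.1** *For every deterministic $\lambda\in(0,1]$,*
$$\sup_{\mathcal M_{q,b}}\bar{\mathcal R}(\hat g_\lambda)\lesssim\min\Big\{1,\ \lambda^r+\frac1{n\lambda^2}+\frac n{(n\lambda^2)^m}\Big\}.\tag{6}$$
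*The reverse inequality holds for $q\le7$. It holds for every $q$ if the last term is deleted. Consequently, $\inf_{\lambda\in(0,1]}\sup_{\mathcal M_{q,b}}\bar{\mathcal R}(\hat g_\lambda)$ has the following order.*

| $q=2,3$ | $q=4,5$ | $q=6,7$ | $q\ge8$ |
|---|---|---|---|
| $1$ | $n^{-r/(r+4)}$ | $n^{-2r/(r+6)}$ | $n^{-r/(r+2)}$ |

The table follows by optimizing in $\lambda$. For $m\ge4$ and $\lambda=n^{-1/(r+2)}$ we have $n\lambda^2\ge n^{1/3}$, so the last term of (6) is at most the middle one.

For $m=2$, the last term is $1/(n\lambda^4)$, as in (3). It is the probability with which four-wise independent noise can place an eigenvalue of $\mathbf A_n$ within $O(1)$ of $-n\lambda$.

That example is built after $\lambda$ is fixed. Under pairwise independence, one graph can obstruct all values of $\lambda$ together. Label all $N$ nodes, let $\hat g_{\lambda,i}$ be the GKRR prediction at node $i$ from the other nodes, and set
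$$\mathcal L(\lambda)=\frac1N\sum_{i=1}^N\mathbb E_{\boldsymbol\epsilon}\big(\hat g_{\lambda,i}-f(\boldsymbol x_i)\big)^2,$$
with $\mathcal L(\lambda)=\infty$ if a prediction is undefined.

**Proposition 1** *There is a model in $\mathcal M_{2,1}$ in which, with probability $1-o(1)$,*
$$\inf_{\lambda>0}\mathcal L(\lambda)\gtrsim n^{-r/(r+4)}.$$

### 4.2 Minimax lower bound and a matching estimator

Let $\Pi$ project onto the eigenvectors of $\mathbf A$ whose eigenvalues exceed $2N\lambda$ in absolute value. Define the **spectral cut-off estimator**
$$\hat s_\lambda=\sum_{j\le n}\Pi_{Nj}\,y_j.$$
It combines singular value thresholding [9] with the known device of including the test point with label zero (see [14]).

**Theorem 4.2** *For fixed $q\ge2$, $b\ge1$ and $1\le r\le2$,*
$$\inf_{\hat g}\sup_{\mathcal M_{q,b}}\mathcal R(\hat g)\asymp n^{-\frac{br}{br+1}}+n^{-\frac{mr}{r+2m}}.\tag{7}$$
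*The rate is attained by $\hat s_\lambda$ with $\lambda=\max\{n^{-b/(br+1)},n^{-m/(r+2m)}\}$. For each $n$, the second term is a lower bound in a single model, even if that model is known to the estimator.*

For $q=2,3$, (7) is the oracle rate $n^{-r/(r+2)}$ for every $b$. For $q\ge4$ it is strictly faster. The fast rate is attainable exactly when $m(r+1/b-2)\ge r$.

The trace method allows the noise to have about $D=n(n\lambda^2)^{-m}$ eigenvalues of size $n\lambda$. For the lower bound we construct noise with that many directions, and hide the signal direction among them. The labels must then identify one direction in dimension $D$, which costs $D/n$.

A Gaussian construction has unbounded entries, and rescaling them into edge probabilities would lose a logarithm. Lemma 2 avoids this loss with a bounded function that acts like the identity on all the moments that matter.

## 5 Discussion

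Both exponents of [15] are exact rates under weaker independence: $r/(r+4)$ for GKRR at $q=4$, and $r/(r+2)$ for the best estimator at $q=2$. The two theorems differ because one spurious eigenvalue can ruin ridge regression, whereas it costs a projection only $1/n$.

Our lower bounds are worst-case statements, with models that depend on $n$. We do not know whether Proposition 1 is tight, and we do not treat growing $q$.

Condition (5) stops at $j=N$ in order to accommodate $k(\boldsymbol x,\boldsymbol x)=1$. If $k(\boldsymbol x,\boldsymbol x)\le1$ is allowed, deleting the last term of (11) below gives the second lower bound in (7) with a kernel of rank two. For $b>1$, we leave open the rate when a unit diagonal and decay of all eigenvalues are both imposed.

## Appendix A. Tools and upper bounds

We use the following standard facts.

- **(F1)** Let $\Xi$ be an $n\times n$ symmetric matrix with independent upper-triangular entries in $[-1,1]$. Then $\|\Xi-\mathbb E\Xi\|\le C\sqrt n$, in expectation and with probability $1-o(1)$ [20], and $\operatorname{Var}\lambda_{\min}(\Xi)\le C$ [2].
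- **(F2)** For $D\le N$, the singular values of an $N\times D$ standard Gaussian matrix lie within $\sqrt D+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [20]. A cap $\{\langle\theta,e\rangle\ge u\}$, $\|e\|=1$, of the unit sphere of $\mathbb R^D$ has measure at most $e^{-Du^2/2}$ [5].
- **(F3)** A polynomial $P$ of degree $l$ in independent uniform signs and Gaussians satisfies $\|P\|_{L^p}\le(p-1)^{l/2}\|P\|_{L^2}$ for $p\ge2$ [18].
- **(F4)** Let $W$ be an $N\times N$ matrix from the Gaussian Orthogonal Ensemble (GOE), with off-diagonal variance one. Then $N^{-1}\operatorname{tr}(W/\sqrt N)^l$ has variance $O(N^{-2})$ and mean within $O(1/N)$ of the $l$-th semicircle moment [4].
- **(F5)** Suppose that, for every value of the data, the set of $\theta$ for which an event holds has prior mass at most $p$. Then the event has probability at most $(I(\theta;\text{data})+\log2)/\log(1/p)$. This is Fano's inequality (see [13]).

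Write $\boldsymbol f=(f(\boldsymbol x_i))_{i\le N}$.

**Lemma 1** *For every model in $\mathcal M_{q,b}$ and $n^{-1/2}\le\lambda\le1$:*

*(a) $\mathbb E\operatorname{tr}\mathbf E^{2m}\lesssim N^{m+1}$.*

*(b) $\boldsymbol f=N^{-1}\mathbf A\boldsymbol w+\boldsymbol v$, with $\mathbb E\|\boldsymbol w\|^2\lesssim N\lambda^{r-2}$ and $\mathbb E\|\boldsymbol v\|^2\lesssim N\lambda^r$.*

*(c) The expected number of eigenvalues of $\mathbf K$ above $N\lambda$ is $\lesssim\lambda^{-1/b}$.*

*Proof.* (a) Expand the trace over closed walks of length $2m\le q$. A walk contributes only if it uses each of its edges at least twice. It then visits at most $m+1$ nodes.

(b) Let $w=\sum_{t_j\ge\lambda}\theta_j\phi_j/t_j$ and $\boldsymbol w=(w(\boldsymbol x_i))_i$. By (4), $\|w\|_{L^2}^2\le R^2\lambda^{r-2}$ and $\|f-Tw\|_{L^2}^2\le R^2\lambda^r$. Moreover,
$$\frac{(\mathbf A\boldsymbol w)_i}N-Tw(\boldsymbol x_i)=\frac1N\sum_j\big(\mathbf K_{ij}w(\boldsymbol x_j)-Tw(\boldsymbol x_i)\big)+\frac1N\sum_j\mathbf E_{ij}w(\boldsymbol x_j).$$
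In each sum the terms with $j\ne i$ are centered and uncorrelated. The second moment is therefore $\lesssim\|w\|_{L^2}^2/N\lesssim\lambda^r$.

(c) Let $J=\lceil\lambda^{-1/b}\rceil$. Removing the first $J$ Mercer terms from $\mathbf K$ leaves a matrix $\mathbf K'$ with
$$\mathbb E\|\mathbf K'\|_F^2\le N+N^2\sum_{j>J}t_j^2\lesssim N+N^2J^{1-2b},$$
since $\sum_{j>N}t_j^2\le t_N\le1/N$. The number to be bounded is at most $J+\|\mathbf K'\|_F^2/(N\lambda)^2$. ∎

By exchangeability, a risk at node $N$ equals the average of the corresponding risks over all nodes.

**Upper bound in Theorem 4.2.** The error at node $i$ is
$$(\Pi\boldsymbol f-\boldsymbol f)_i-\Pi_{ii}f(\boldsymbol x_i)+\sum_{j\ne i}\Pi_{ij}\epsilon_j.$$
Hence
$$N\,\mathcal R(\hat s_\lambda)\le2\,\mathbb E\|\boldsymbol f-\Pi\boldsymbol f\|^2+(2R^2+\sigma^2)\,\mathbb E\operatorname{tr}\Pi.$$
By (b), $\|\boldsymbol f-\Pi\boldsymbol f\|\le2\lambda\|\boldsymbol w\|+\|\boldsymbol v\|$. By Weyl's inequality, $\operatorname{tr}\Pi$ is at most the total number of singular values of $\mathbf K$ and of $\mathbf E$ above $N\lambda$. Parts (a) and (c) then give
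$$\mathcal R(\hat s_\lambda)\lesssim\lambda^r+\frac{\lambda^{-1/b}}n+\frac1{(n\lambda^2)^m}.$$
The stated $\lambda$ is at least $n^{-1/2}$ and yields (7). ∎

**Upper bound in Theorem 4.1.** We may assume $\lambda\ge n^{-1/2}$. Put $\ell=n\lambda$. By (a), the event $\|\mathbf E\|\le\ell/2$ fails with probability $\lesssim n(n\lambda^2)^{-m}$.

On this event $\mathbf A\succeq-(\ell/2)\mathbf I$. Thus $G=(\mathbf A+\ell\mathbf I)^{-1}$ is positive definite, with
$$\|G\|\le2/\ell,\qquad\|G\mathbf A\|\le1,\qquad G_{ii}\ge\frac1{1+\ell}\ge\frac1{2\ell}.$$
Block inversion gives $\hat g_{\lambda,i}=-\sum_{j\ne i}G_{ij}y_j/G_{ii}$. Therefore
$$N\,\mathcal L(\lambda)\le4\ell^2\big(\|G\boldsymbol f\|^2+\sigma^2\|G-\mathbf I/\ell\|_F^2\big).$$
Now $\ell\|G\boldsymbol f\|\le\lambda\|\boldsymbol w\|+2\|\boldsymbol v\|$ and $\|G-\mathbf I/\ell\|_F=\|G\mathbf A\|_F/\ell\le2N/\ell^2$. Taking expectations proves (6). ∎

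## Appendix B. Lower bounds for GKRR

We keep the notation $\ell=n\lambda$.

### B.1 Proof of the lower bounds in Theorem 4.1

**The term $\lambda^r$.** Take $\mathcal Q=\{0,1\}$, $k(x,x')=\mathbb I(x=x')$, $\rho(\{0\})=\lambda'=2^{-b}\lambda$ and $f=R(\lambda')^{(r-1)/2}\,\mathbb I(x=0)$. With probability at least $\lambda'/2$, node $N$ is at $0$ together with at most $2\ell$ labeled nodes. Given such positions, $\hat g_\lambda$ is Gaussian with mean at most $\frac23f(0)$. Hence $\bar{\mathcal R}\gtrsim\lambda'f(0)^2\gtrsim\lambda^r$.

**The term $1/(n\lambda^2)$.** For the rest of B.1, take $f=0$, $\rho$ uniform on $\lceil N^{b+3}\rceil$ points, and $k=\frac12+\frac12\mathbb I(x=x')$. If two positions coincide, which has probability $o(1)$, use independent edges. We work on the complementary event.

Suppose that $\boldsymbol a$ is uniform on $\{0,1\}^n$ and independent of $\mathbf A_n$. Given $\mathbf A_n$, the prediction is a quadratic polynomial in signs and Gaussians. Its second moment is at least $\frac{\sigma^2}4\operatorname{tr}(\mathbf A_n+\ell\mathbf I)^{-2}$. By (F3) and the Paley–Zygmund inequality,
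$$\mathbb E[\min\{1,\hat g_\lambda^2\}\mid\mathbf A_n]\gtrsim\min\{1,\operatorname{tr}(\mathbf A_n+\ell\mathbf I)^{-2}\}.\tag{8}$$
By Cauchy–Schwarz, the trace is at least $n^2/\|\mathbf A_n+\ell\mathbf I\|_F^2\ge1/(2+2n\lambda^2)$. Independent edges therefore give this term.

**The last term, for $m\le3$.** By the two bounds above, it suffices to treat $C_1n^{-1/2}\le\lambda\le c_1$, with $C_1$ large and $c_1$ small.

*Step 1: a family of edge laws.* Let $h$ be the power of two in $(N/8,N/4]$. For $B\in[-1,1]^{h\times h}$, define an exchangeable law $\mathbb P_B$ as follows. Draw two disjoint lists of distinct nodes, $(i_1,\dots,i_h)$ and $(j_1,\dots,j_h)$, uniformly, and independent uniform signs $s_1,\dots,s_N$. Then draw the signs $\xi_{ij}=2a_{ij}-1$ independently, with mean $s_{i_u}s_{j_v}B_{uv}$ on the pair $\{i_u,j_v\}$ and mean zero elsewhere.

For a set $H$ of pairs, $\mathbb E_B\prod_{e\in H}\xi_e$ vanishes unless $H$ is bipartite with all degrees even. For $1\le|H|\le7$, this leaves the cycles of length $2l$ with $l=2,3$. For these, the moment is a factor independent of $B$ times
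$$S_l(B)=\sum B_{u_1v_1}B_{u_2v_1}\cdots B_{u_lv_l}B_{u_1v_l},$$
where the $u$'s are distinct and the $v$'s are distinct. For a sign matrix $B$ with $g=BB^t$, inclusion–exclusion over the $v$'s gives
$$S_2=\sum_{u\ne u'}(g_{uu'}^2-h),\qquad S_3=\sum_{u,u',u''\text{ distinct}}\big(g_{uu'}g_{u'u''}g_{u''u}-3g_{uu'}^2+2h\big).$$

Let $B_0$ have all entries equal to $\mu\in[0,1]$. Let $B_1$ be a Hadamard matrix, and let $B_2$ consist of $h/2$ rows of $B_1$, each repeated twice. Then:

| | $S_2$ | $S_3$ |
|---|---|---|
| $B_0$ | $\mu^4h^2(h-1)^2$ | $\mu^6h^2(h-1)^2(h-2)^2$ |
| $B_1$ | $-h^2(h-1)$ | $2h^2(h-1)(h-2)$ |
| $B_2$ | $h^2$ | $-h^2(h-2)(h+2)$ |

*Step 2: cancelling the cycles.* Mix the three laws with weights proportional to $(1,\omega_1,\omega_2)$. For $m=1$ take $\omega_1=\omega_2=0$. For $m=2$ take $\omega_1=\mu^4(h-1)$ and $\omega_2=0$. For $m=3$ take
$$\omega_2=\frac{(h-1)^2}h\big(\mu^6(h-2)+2\mu^4\big),\qquad\omega_1=\mu^4(h-1)+\frac{\omega_2}{h-1}.$$
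All moments with $1\le|H|\le2m+1$ then vanish, so the edges are $q$-wise independent. If $\mu\lesssim\lambda$, then $\omega_1+\omega_2\lesssim(n\lambda^2)^m/n$. The component $\mathbb P_{B_0}$ thus has weight $\gtrsim\min\{1,n(n\lambda^2)^{-m}\}$. It remains to find $\mu\lesssim\lambda$ for which this component has truncated risk $\gtrsim1$.

*Step 3: tuning the eigenvalue.* With probability at least $1/2$, node $N$ is in neither list. Condition on such lists, so that (8) applies. Let $\Xi=(s_is_j\xi_{ij})_{i,j\le n}$, with zero diagonal. It has independent entries and is independent of $\boldsymbol s=(s_i)_{i\le n}$. The matrix $\mathbf A_n$ is conjugate to $\frac12(\mathbf I+\boldsymbol s\boldsymbol s^t+\Xi)$.

The function $\mu\mapsto\mathbb E\lambda_{\min}(\Xi)$ is continuous, and lies within $C\sqrt n$ of $-\mu h$ by (F1). It therefore equals $-2\ell$ for some $\mu\lesssim\lambda$. For this $\mu$, (F1) gives $\mathbb E(\lambda_{\min}(\Xi)+2\ell)^2\le C$.

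Let $\boldsymbol u$ be a unit bottom eigenvector of $\Xi$ and put $\zeta=\langle\boldsymbol u,\boldsymbol s\rangle$, so that $\mathbb E\zeta^2=1$. When $\zeta^2<n$, the test vector $\boldsymbol u-\zeta\boldsymbol s/n$ and the bound $\|\Xi\|\le n$ give
$$0\le\lambda_{\min}(\Xi+\boldsymbol s\boldsymbol s^t)-\lambda_{\min}(\Xi)\le\frac{2\zeta^2}{1-\zeta^2/n}.$$
With probability at least $1/2$, the matrix $\mathbf A_n+\ell\mathbf I$ therefore has an eigenvalue of modulus $O(1)$. Inequality (8) finishes the proof. ∎

### B.2 Proof of Proposition 1

Let $\lambda_*=N^{-1/(r+4)}$ and $D=\lambda_*^{-2}\le N^{2/5}$, so that $D^2/N=\lambda_*^r$.

The latent space consists of an atom of mass $\lambda_*$ and two groups of $N^3$ points, which share the remaining mass equally. Put $k=1$ on the diagonal, $k=1/2$ between distinct points of one group, and $k=0$ otherwise. Let $f=R\lambda_*^{(r-1)/2}$ on the atom and $f=0$ elsewhere.

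With probability $1-o(1)$, the atom holds between $N\lambda_*/2$ and $2N\lambda_*$ nodes, and each group holds at least $N/3$ nodes, all at distinct positions. Use independent edges outside this event, and always in the first group. GKRR acts separately on the three parts, and each part rules out one range of $\lambda$.

Let $\mathbf A_{-i}$ be the adjacency matrix of the part containing $i$, with node $i$ removed, and let $\boldsymbol a_i$ be the edges of $i$ in that part. The variance of $\hat g_{\lambda,i}$ is $\sigma^2\|\boldsymbol w_i\|^2$, where $\boldsymbol w_i=(\mathbf A_{-i}+\ell\mathbf I)^{-1}\boldsymbol a_i$. For every $\boldsymbol z\ne0$,
$$\|\boldsymbol w_i\|\ge\frac{|\langle\boldsymbol a_i,\boldsymbol z\rangle|}{\|(\mathbf A_{-i}+\ell\mathbf I)\boldsymbol z\|}.\tag{9}$$

*Range $\lambda\ge\lambda_*/32$.* As in B.1, every node at the atom has squared bias $\gtrsim\lambda_*^{r-1}$. So $\mathcal L(\lambda)\gtrsim\lambda_*^r$.

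*Range $\lambda\le\lambda_*^2$.* For $i$ in the first group, let $\boldsymbol z$ be $\boldsymbol a_i$ minus its average. With probability $1-o(1)$, all these vectors satisfy $\|\boldsymbol z\|^2\asymp N$, and the noise matrix of the group has norm $O(\sqrt N)$. Then (9) gives $\|\boldsymbol w_i\|^2\gtrsim N/(N+\ell^2)\gtrsim\lambda_*^r$.

*Intermediate range.* We give the second group closely spaced negative eigenvalues. Consider the $O(D\log N)$ numbers $\mu_j=\lambda_*e^{-j/D}/32$, $j\ge0$, that are at least $\lambda_*^2$. Let $h=O(D\log N)$ be a power of two exceeding twice their number.

Let $p_j$ be the least even integer above $32N\mu_j^2$, and $l_j$ the largest multiple of $h$ not exceeding $4n^2\mu_j^2/p_j$. Then $N/9\le l_j\le N/8$ and $\sum_j2p_j\le N/8$. Since $h/N\lesssim1/D$,
$$\nu_j:=\tfrac12\sqrt{p_jl_j}=n\mu_j\,(1+O(1/D)).$$

Order the nodes of the second group at random. Beyond the first $N/8$ nodes, set aside two classes of size $p_j$ for each $j$, all disjoint. Give each class $I$ its own non-constant row of the Sylvester–Hadamard matrix of order $h$. Repeat that row periodically over the first $l_j$ nodes and extend it by zero, obtaining a vector $\boldsymbol v_I$.

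Let $\boldsymbol\zeta$ be a sign vector that sums to zero on each class and equals one elsewhere. Define $\Xi=\boldsymbol\zeta\boldsymbol\zeta^t$, except that $\Xi_{ii'}=\Xi_{i'i}=\boldsymbol v_I(i')$ for $i\in I$ and $i'\le l_j$. Orthogonality of the Hadamard rows gives
$$\Xi\mathbf 1_I=p_j\boldsymbol v_I,\qquad\Xi\boldsymbol v_I=l_j\mathbf 1_I.$$
The adjacency matrix of the group is $\frac12(\mathbf 1\mathbf 1^t+S\Xi S)$, where $S$ is diagonal with independent uniform signs. These edges are pairwise independent with mean $1/2$.

Given $\lambda$, choose $j$ with $|\nu_j-\ell|\lesssim\ell/D$. The two classes of index $j$ give two orthonormal vectors $S(\mathbf 1_I/\sqrt{2p_j}-\boldsymbol v_I/\sqrt{2l_j})$. Their span contains a unit vector $\boldsymbol u\perp\mathbf 1$, which is an eigenvector of the adjacency matrix with eigenvalue $-\nu_j$. The two Hadamard rows agree in exactly half their entries, so $|u_i|\asymp N^{-1/2}$ for at least $l_j/2$ nodes $i$.

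For these nodes, apply (9) to $\boldsymbol u$ with coordinate $i$ removed:
$$\|\boldsymbol w_i\|\ge\frac{(\nu_j+1)|u_i|}{|\ell-\nu_j|+\sqrt N|u_i|}\gtrsim\frac{\ell/\sqrt N}{\ell/D+1}\gtrsim\frac D{\sqrt N}.$$
The last step uses $\ell/D\ge n\lambda_*^4\ge1$. Hence $\mathcal L(\lambda)\gtrsim D^2/N=\lambda_*^r$. ∎

## Appendix C. The lower bound in Theorem 4.2

### C.1 The classical term

Let $\rho$ be uniform on $J=\lceil n^{1/(br+1)}\rceil$ points, and put $t=J^{-b}$. Take $k=1-tJ+tJ\,\mathbb I(x=x')$, with independent edges. Then (5) holds. Let the values $f(x)$ be independent uniform signs times $\gamma$, where $\gamma^2=\min\{R^2,\sigma^2\}\,t^r$. Then (4) holds.

Reveal all positions. With probability at least $1/2$, at most $2n/J$ labels depend on $f(\boldsymbol x_N)$. Its two possible values then give laws at Kullback–Leibler divergence at most $4$. The two-point bound gives risk $\gtrsim\gamma^2\asymp n^{-br/(br+1)}$.

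### C.2 A bounded substitute for the identity

Call a quantity *negligible* if it is $O(N^{-\alpha})$ for every $\alpha$. Put $\eta=N^{-1/5}$, and call a symmetric $N\times N$ matrix $B$ *regular* if
$$|\operatorname{tr}B|\le\eta N,\qquad|\operatorname{tr}B^2-N^2|\le\eta N^2,\qquad\|B\|\le\eta N.$$
Below, $H$ is always a set of off-diagonal pairs.

**Lemma 2** *For all integers $q,\alpha\ge1$ there is a bounded function $\psi$, independent of $N$, with the following property. Let $B$ be regular and $Y=OBO^t$, with $O$ Haar orthogonal. Uniformly over such $B$, over $|H|\le q$ and over real shifts $|d_e|\le\eta$,*
$$\mathbb E\prod_{e\in H}\psi(d_e+Y_e)=\mathbb E\prod_{e\in H}(d_e+Y_e)+O(N^{-\alpha}).$$

*Proof.* Put $\alpha'=(q+1)\alpha$ and $\varphi(\omega)=\mathbb E\exp\big(i\sum_e\omega_e(d_e+Y_e)\big)$. We first prove an expansion of Edgeworth type, in the spirit of [6]. There are $L=L(q,\alpha)$ and a polynomial $P$ of degree at most $L$ such that
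$$\varphi(\omega)=e^{-|\omega|^2/2}P(\omega)+O(N^{-\alpha'})\quad\text{on }[-1,1]^H.\tag{10}$$

*Step 1: reduction to Gaussian vectors.* We may assume that $H$ involves only the first $2q$ indices. Let $\nu_j$ be the eigenvalues of $B/N$. Then $|\sum\nu_j|$, $|\sum\nu_j^2-1|$ and $\max|\nu_j|$ are all at most $\eta$. For i.i.d. $g_j\sim\mathcal N(0,\mathbf I_{2q})$, put
$$Y_0=\sum_j\nu_jg_jg_j^t,\qquad\Delta=\frac1N\sum_jg_jg_j^t-\mathbf I.$$
Orthonormalizing a Gaussian matrix gives a Haar frame. So the leading $2q\times2q$ block of $Y$ has the law of
$$Y_1=(\mathbf I+\Delta)^{-1/2}Y_0(\mathbf I+\Delta)^{-1/2}.$$
By (F3), each moment of $\|Y_0\|$ and of $\sqrt N\|\Delta\|$ is bounded. The event $\|\Delta\|>1/2$ thus has negligible probability. Since $\|Y_1\|\le N$, each moment of $\|Y_1\|$ is bounded too.

Let $\Omega$ be the symmetric matrix with entries $\omega_e$ on $H$ and zero elsewhere. Expand $\exp(\frac i2\operatorname{tr}\Omega(Y_1-Y_0))$ in $\Delta$ up to degree $2\alpha'-1$. This gives a polynomial $Q(\Omega,Y_0,\Delta)$ whose coefficients depend only on $q$ and $\alpha$. On $\|\Delta\|\le1/2$ the remainder is at most $C(1+\|Y_0\|)^{2\alpha'}\|\Delta\|^{2\alpha'}$, because the exponent is purely imaginary. Therefore
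$$\varphi(\omega)=e^{i\sum_e\omega_ed_e}\,\mathbb E\big[e^{\frac i2\operatorname{tr}\Omega Y_0}Q(\Omega,Y_0,\Delta)\big]+O(N^{-\alpha'}).$$

*Step 2: analyticity.* The last expectation is obtained by applying a fixed differential operator with polynomial coefficients, at $\Omega'=0$, to
$$\Phi(\Omega,\Omega')=\mathbb E\,e^{\frac i2\operatorname{tr}(\Omega Y_0+\Omega'\Delta)}=e^{-\frac i2\operatorname{tr}\Omega'}\prod_j\det\big(\mathbf I-i(\nu_j\Omega+\Omega'/N)\big)^{-1/2}.$$
Let $\varrho=\eta^{-1/3}=N^{1/15}$. Allow arbitrary complex symmetric $\Omega$ and $\Omega'$, with entries bounded by $2\varrho$ and $1$ respectively, and expand $\log\Phi$ in a power series.

- The linear terms total $O(\eta\varrho)$.
- The quadratic terms total $-\frac14\operatorname{tr}\Omega^2+O(\eta\varrho^2)$.
- The remaining terms total $O(\varrho^3\sum_j|\nu_j|^3+N^{-2})=O(1)$.

Thus $e^{\operatorname{tr}\Omega^2/4}\Phi$ is holomorphic and bounded on this polydisc.

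For the matrix $\Omega$ built from $\omega$, we have $\operatorname{tr}\Omega^2=2|\omega|^2$. By Cauchy's estimates, the main term in Step 1 is $e^{-|\omega|^2/2}\Theta(\omega)$, where $\Theta$ is holomorphic and $O(\varrho^{L_0})$ on the polydisc of radius $\varrho$, for some $L_0=L_0(q,\alpha)$. Truncating its Taylor series at degree $L=L_0+15\alpha'$ proves (10).

*Step 3: choice of $\psi$.* Fix distinct $u_0,\dots,u_L\in(0,1]$ and solve the Vandermonde system
$$\sum_jc_j\,e^{-u_j^2/2}u_j^{2l+1}=\mathbb I(l=0),\qquad0\le l\le L.$$
Set $\psi(y)=\sum_jc_j\sin(u_jy)$. Consider the two functionals
$$F\mapsto\sum_jc_j\frac{F(u_j)-F(-u_j)}{2i},\qquad F\mapsto-iF'(0).$$
They agree whenever $F(u)$ is $e^{-u^2/2}$ times a polynomial of degree at most $L$. Applied to $\varphi$ in every coordinate, they give the two expectations in the lemma.

It remains to apply them to the error term in (10). The first gives $O(N^{-\alpha'})$. The error term has bounded derivatives up to order $q+1$, because $Y_1$ has bounded moments and $P$ is bounded on the cube with bounded degree. Finite differences with step $N^{-\alpha}$ then bound its mixed derivative at zero by $O(N^{q\alpha-\alpha'}+N^{-\alpha})=O(N^{-\alpha})$. ∎

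### C.3 Noise with many large eigenvalues

For a small constant $c_0=c_0(m)>0$, set
$$\lambda=N^{-m/(r+2m)},\qquad D=\lfloor c_0N\lambda^r\rfloor.$$
Then $\lambda^r(N\lambda^2)^m=1$ and $\lambda\le N^{-1/4}$. Also $D=o(N)$, and $D$ grows as a positive power of $N$. Let $Z$ be an $N\times D$ standard Gaussian matrix.

**Lemma 3** *There are a finite set $\mathcal B$ with $\log|\mathcal B|\lesssim\log^2N$, random symmetric matrices $(C_\beta)_{\beta\in\mathcal B}$ independent of $Z$ and of norm $O(\sqrt N)$, and a random index $\hat\beta$, such that*
$$B=\lambda ZZ^t+C_{\hat\beta}$$
*has the following properties. Its law is invariant under orthogonal conjugation. It is regular except with negligible probability. For $1\le|H|\le2m$, the moment $\mathbb E\prod_{e\in H}B_e$ is negligible.*

*Proof.* We match spectral moments with those of a GOE matrix. The starting point is Gaussian quadrature, a familiar device in moment-matching lower bounds (see [11]). Write $\mathfrak m(B)=(N^{-1}\operatorname{tr}(B/\sqrt N)^l)_{1\le l\le2m}$, and let $\mathfrak s$ be the corresponding vector of semicircle moments.

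*Step 1: the family.* The $2m$-point quadrature of the semicircle law has distinct nodes $\beta^0_j$ and positive weights $w_j$. The map $F(\beta)=(\sum_jw_j\beta_j^l)_{1\le l\le2m}$ satisfies $F(\beta^0)=\mathfrak s$, and its Jacobian there is an invertible rescaled Vandermonde matrix. So for some $\delta>0$, $F$ has a continuous right inverse $F^{-1}$ on the closed ball of radius $2\delta$ around $\mathfrak s$, with values in the unit cube centered at $\beta^0$.

Let $P_1,\dots,P_{2m}$ be orthogonal projections summing to $\mathbf I$, of ranks $w_jN+O(1)$, conjugated by a common Haar matrix independent of $Z$. Put
$$C_\beta=\sqrt N\sum_j\beta_jP_j,\qquad\tilde F(\beta)=\mathfrak m(\lambda ZZ^t+C_\beta).$$

*Step 2: every nearby moment vector is attained.* Suppose that $\|Z\|^2\le9N$. Then
$$N^{-1}\operatorname{tr}(\lambda ZZ^t/\sqrt N)^{2m}\le\frac DN\,9^{2m}(N\lambda^2)^m\le9^{2m}c_0.$$
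By Hölder's inequality for normalized Schatten norms, $\tilde F$ is $O(1)$-Lipschitz on the cube, and
$$|\tilde F-F|\le C\big(c_0^{1/(2m)}+1/N\big)\le\delta$$
there, once $c_0$ is small. If $|\mathfrak t-\mathfrak s|\le\delta$, the map $z\mapsto\mathfrak t-(\tilde F-F)(F^{-1}z)$ sends the ball of radius $2\delta$ into itself. By Brouwer's theorem, $\tilde F(\beta)=\mathfrak t$ for some $\beta$ in the cube.

*Step 3: the index.* Let $\mathcal B$ be a grid of mesh $e^{-\log^2N}$ in the cube. Draw an independent GOE matrix $W$, and let $\hat\beta$ be the first minimizer over $\mathcal B$ of $|\tilde F(\beta)-\mathfrak m(W)|$. Conjugating $ZZ^t$ and the $P_j$ together leaves $\hat\beta$ unchanged, so the law of $B$ is invariant.

By (F2)–(F4), except with negligible probability, $\|Z\|^2\le9N$ and $|\mathfrak m(W)-\mathfrak s|\le N^{-3/4}$. On this event $\mathfrak m(B)-\mathfrak m(W)$ is negligible and $\|B\|=O(N^{3/4})$. In particular $B$ is regular.

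*Step 4: moments of the entries.* The Haar average of $\prod_{e\in H}(OMO^t)_e$ is a conjugation-invariant polynomial in $M$ of degree $|H|\le2m$. It therefore equals $\Psi_H(\mathfrak m(M))$ for a polynomial $\Psi_H$ of degree at most $2m$.

By Step 2 with $Z=0$, every point within $\delta$ of $\mathfrak s$ is of the form $\mathfrak m(C_\beta)$. Hence $\Psi_H=O(N^m)$ on that ball. Since its degree is bounded, it is also $O(N^m)$-Lipschitz there. It follows that
$$\mathbb E\prod_{e\in H}B_e-\mathbb E\prod_{e\in H}W_e=\mathbb E\big[\Psi_H(\mathfrak m(B))-\Psi_H(\mathfrak m(W))\big]$$
is negligible. The exceptional event is handled by Cauchy–Schwarz, since the moments of $\|B\|$ and $\|W\|$ grow polynomially in $N$. Finally, $\mathbb E\prod_{e\in H}W_e=0$. ∎

### C.4 The model

Take $\psi$ from Lemma 2 with $\alpha=2q+1$, and put $\kappa=1/(2\|\psi\|_\infty)$.

**Kernel and signal.** A position is a pair $(x,\tau)$. Here $x$ is a standard Gaussian clipped to $[-\log N,\log N]$, and the tag $\tau$ is independent and uniform on $J=\lceil N^{b+3}\rceil$ points. Define
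$$k\big((x,\tau),(x',\tau')\big)=\tfrac12+\kappa\lambda xx'+\mathbb I(\tau=\tau')\sqrt{(\tfrac12-\kappa\lambda x^2)(\tfrac12-\kappa\lambda x'^2)}.\tag{11}$$
This kernel is continuous, PSD and nonnegative, with unit diagonal. Its last term has operator norm at most $1/J$. Thus $t_2\le\kappa\lambda+1/J$ and $t_j\le1/J$ for $j\ge3$, so (5) holds.

By parity, $x$ is an eigenfunction, with eigenvalue $\kappa\lambda\,\mathbb Ex^2\ge\kappa\lambda/2$. Hence (4) holds for
$$f(x,\tau)=\gamma x,\qquad\gamma^2=\min\Big\{R^2\Big(\frac{\kappa\lambda}2\Big)^r,\ \frac{\sigma^2D}{6N}\Big\}\asymp\lambda^r.$$

**Edges.** Call the positions *good* if the tags are distinct and all $|x_i|<\log N$. This has probability $1-o(1)$. For other positions, use independent edges.

For good positions, put $d_{ij}=\lambda x_ix_j$, so that $|d_{ij}|\le\eta$. The required edge means are $p_e=\frac12+\kappa d_e\in[\frac14,\frac34]$. Draw $B$ from Lemma 3 and a uniform sign $\varsigma$, independently of each other and of the positions. Then draw the edges independently with probabilities
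$$\tfrac12+\kappa\,\psi(d_e+\varsigma B_e).\tag{12}$$
Let $\mu$ be the resulting law of the edges given the positions.

For $1\le|H|\le q$, expand the product and apply Lemma 2 to each subset of $H$:
$$\mathbb E_\mu\prod_{e\in H}(a_e-p_e)=\kappa^{|H|}\,\mathbb E\prod_{e\in H}\big(\psi(d_e+\varsigma B_e)-d_e\big)=\kappa^{|H|}\,\mathbb E\prod_{e\in H}\varsigma B_e+O(N^{-2q-1}).$$
The last expectation is zero for odd $|H|$. For even $|H|$ we have $|H|\le2m$, and it is negligible by Lemma 3.

We remove the remaining error by mixing, following the idea of [1]. Let $\pi$ be the product law with means $p_e$. The functions $\chi_H=\prod_{e\in H}(a_e-p_e)/\sqrt{p_e(1-p_e)}$, $|H|\le q$, are uniformly bounded and orthonormal under $\pi$. Define
$$\mu'=\Big(1-\sum_{1\le|H|\le q}(\mathbb E_\mu\chi_H)\,\chi_H\Big)\pi.$$
The sum has $O(N^{2q})$ terms, each $O(N^{-2q-1})$, so $\mu'$ is a probability law.

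For good positions, draw the edges from $\frac12(\mu+\mu')$. Every $\chi_H$ with $1\le|H|\le q$ then has mean exactly zero, so the edges are $q$-wise independent with means $p_e$. The construction commutes with relabeling. The model therefore belongs to $\mathcal M_{q,b}$.

### C.5 Risk in this model

Let $\mathbb P^*$ be the following experiment. The vector $x\in\mathbb R^N$ is standard Gaussian, the tags are as above, the edges follow (12) with $\varsigma=1$, and all $N$ labels $\boldsymbol y=\gamma x+\boldsymbol\epsilon$ are drawn. On good positions, our model follows this experiment with probability $1/4$.

Given an estimator $\hat g$, let $\hat{\boldsymbol g}\in\mathbb R^N$ collect its predictions when each node in turn is unlabeled. By exchangeability,
$$\mathcal R(\hat g)\ge\frac1{4N}\,\mathbb E^*\big[\|\hat{\boldsymbol g}-\gamma x\|^2\,\mathbb I(\text{good})\big].\tag{13}$$

Let $O$ be an independent Haar matrix of order $D+1$, and put $\tilde Z=[x,Z]\,O$ and $\theta=O^te_1$. Then $\tilde Z$ is standard Gaussian, $\theta$ is uniform on the sphere and independent of $\tilde Z$, and
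$$x=\tilde Z\theta,\qquad\lambda xx^t+B=\lambda\tilde Z\tilde Z^t+C_{\hat\beta}.$$
Let $V$ consist of $\tilde Z$, the family $(C_\beta)$, and the uniform variables used to draw the edges in (12). It is independent of $\theta$, and the graph is a function of $(V,\hat\beta)$. Thus $\hat{\boldsymbol g}$ is a function of $(V,\hat\beta,\boldsymbol y)$, and
$$I(\theta;V,\hat\beta,\boldsymbol y)\le I(\theta;\boldsymbol y\mid V)+\log|\mathcal B|\le\frac{N\gamma^2}{2\sigma^2}+O(\log^2N)\le\frac D{12}+o(D).$$

Consider the event
$$\mathcal S=\big\{\tilde Z^t\tilde Z\succeq(N/4)\mathbf I,\ \ \|\hat{\boldsymbol g}-\gamma\tilde Z\theta\|\le\gamma\sqrt N/8\big\}.$$
For fixed $(V,\hat\beta,\boldsymbol y)$, any two values of $\theta$ satisfying it are within distance $1/2$, so their inner product is at least $7/8$. By (F2), these values have total mass at most $e^{-D/3}$. By (F5), $\mathbb P^*(\mathcal S)\le1/4+o(1)$.

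With probability $1-o(1)$, the positions are good and the first condition in $\mathcal S$ holds. So with probability at least $1/2$, the positions are good and $\|\hat{\boldsymbol g}-\gamma x\|^2>\gamma^2N/64$. By (13),
$$\mathcal R(\hat g)\ge\frac{\gamma^2}{512}\asymp n^{-mr/(r+2m)}.$$
Together with C.1, this proves the lower bound in Theorem 4.2. ∎
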